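\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\CA}{C_{\mathcal{A}}}
\newcommand{\CH}{C_{\mathcal{H}}}
\newcommand{\Ceff}{C_{\mathrm{eff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Tractability for Off-policy Evaluation\\ of History-dependent Policies in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

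\begin{document}
\maketitle

\begin{abstract}
We revisit off-policy evaluation (OPE) in Partially Observable Markov Decision Processes (POMDPs) with large observation spaces. \citet{zj25} showed that maximum likelihood evaluates history-dependent policies from polynomially many samples, under coverage and either single-step revealing or multi-step revealing with a memoryless behavior policy. Their analysis controls long products of observable operators, once for each setting. We give a short, self-contained proof of both guarantees, with the same policy-specific coverage coefficient and with explicit constants. The proof applies the triangle inequality to a single one-step identity, first under the behavior policy and then under the target policy. A variant of the argument reduces the error bound's dependence on each of the revealing and uniform coverage parameters to its square root.
\end{abstract}

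\section{Introduction}

In off-policy evaluation (OPE), we are given trajectories of a behavior policy $\pi_b$ and must estimate the return of a target policy $\pi_e$. In a POMDP, a policy may use everything it has observed, and reweighting whole trajectories can cost a factor exponential in the horizon. The model-free methods of \citet{uehara23} and \citet{zj24} avoid this cost for memoryless targets. For history-dependent targets, \citet{zj25} gave a brief example on which every model-free method fails, and proved that fitting a model by maximum likelihood estimation (MLE) succeeds.

This positive result (their Theorems 4 and 5) is the main theorem of that paper. Its proof follows the observable-operator analysis developed for online learning \citep{jin20,liu22}, and is much heavier than the corresponding argument for MDPs. In an MDP, one-step errors simply add up, because a transition matrix cannot increase an $L_1$ distance. We therefore ask:

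\begin{center}\it
Is the same elementary fact enough for history-dependent policies in POMDPs?
\end{center}

\begin{table}[t]
\centering\small
\caption{The two analyses. In the last row, $C$ is the revealing parameter, $\CA$ and $\CH$ are the action and belief coverage parameters, and $\eps=\sqrt{2\log(|\Mcal|/\delta)/n}$.}
\label{tab:summary}\vspace{.5em}
\begin{tabular}{l|l|l}
\hline
 & \citet{zj25} & This paper\\ \hline
Representation & Products of observable operators & One Markov transition\\
Residual under $\pi_b$ & Stability lemma for products & Eq.~\eqref{eq:key}\\
Error under $\pi_e$ & Telescoping, then bounding tail products & Eq.~\eqref{eq:key}\\
Return & One expansion for each reward & One $L_1$ bound\\
Revealing settings & Two parallel proofs & One proof\\ \hline
Uniform bound & $O(H^2C^2\CA\CH\,\eps)$ & $3H^2C\sqrt{\CA\CH}\,\eps$ (Theorem~\ref{thm:sharp})\\ \hline
\end{tabular}
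\end{table}

We show that it is. Two observations drive the proof.
\begin{itemize}
\item \textbf{Measure the error in the latent space of the learned model.} The pair (history, latent state) is a Markov chain under any policy. Once the error is decoded onto the learned version of this chain, it is carried forward by a stochastic matrix. No products of operators have to be controlled.
\item \textbf{Use one identity in both directions.} The next error equals the propagated error plus a residual. Under $\pi_b$ the errors are small, so the residual is small. Under $\pi_e$ the residuals are then small by coverage, so the errors are small.
\end{itemize}
Table~\ref{tab:summary} compares the two analyses. The complete proof, including the MLE concentration bound, is in Section~\ref{sec:proof}. Section~\ref{sec:more} gives two by-products that the proof does not depend on.

\section{Preliminaries}

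\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_1$ is the induced norm, that is, the largest $L_1$ norm of a column. A matrix is \emph{stochastic} if its columns are probability vectors. Such a matrix has norm $1$.

\paragraph{POMDP Setup.} A model has horizon $H\ge2$, finite latent state spaces $\Scal_h$, and finite observation and action spaces. The first state is $s_1\sim d_1$. At step $h$ the agent sees $o_h\sim\OO_h(\cdot\mid s_h)$, collects a known reward $R(o_h)\in[0,1]$, and plays $a_h$. For $h<H$ the next state is $s_{h+1}\sim\T_{h,a_h}(\cdot\mid s_h)$. We view $\OO_h$ and $\T_{h,a}$ as stochastic matrices and put
\[
A_h(o,a):=\T_{h,a}\,\diag(\OO_h(o\mid\cdot)).
\]
Unmarked symbols refer to the true model $M^\star$, and hats refer to the learned model $\wh M$.

\paragraph{Histories, Policies and Beliefs.} A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and $\tau_0$ is empty. A policy draws $a_h\sim\pi(\cdot\mid\tau_{h-1},o_h)$, and is \emph{memoryless} if this law depends only on $h$ and $o_h$. Its return is $J(\pi)=\E_\pi[\sum_{h=1}^H R(o_h)]$. The belief $\bfb(\tau_{h-1})$ is the law of $s_h$ given $\tau_{h-1}$ in $M^\star$, which is the same for all policies. We set it to $0$ on histories that cannot occur.

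\paragraph{The Outcome Matrix.} We treat two settings together. Each specifies an \emph{outcome} $y_h$ and a stochastic matrix $U_h$.
\begin{itemize}
\item \emph{Single-step:} $\pi_b$ is arbitrary, $y_h=o_h$, and $U_h=\OO_h$.
\item \emph{Multi-step:} $\pi_b$ is memoryless, $y_h=(o_h,a_h,\dots,a_{H-1},o_H)$, and column $s$ of $U_h$ is the law of $y_h$ when $\pi_b$ is run from $s_h=s$.
\end{itemize}
All we use about the two settings is that, in every model,
\begin{equation}\label{eq:outcome}
\P^{\pi_b}(y_h=y\mid\tau_{h-1},s_h=s)=[U_h]_{y,s}\quad\text{for all }h,\qquad\text{and}\qquad U_H=\OO_H.
\end{equation}

\paragraph{Off-policy Evaluation.} We observe $n$ independent trajectories $\tau_H^{(1)},\dots,\tau_H^{(n)}$ of a known policy $\pi_b$ in $M^\star$. The goal is to estimate $J(\pi_e)$ for a history-dependent $\pi_e$, using a finite class $\Mcal$ of models with the same spaces and rewards as $M^\star$. Throughout, $\delta\in(0,1)$ and
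\[
\eps:=\sqrt{2\log(|\Mcal|/\delta)/n}.
\]

\section{The Guarantee for the Model-based Algorithm}

\subsection{Assumptions and Statement}

The assumptions, the algorithm and the coverage coefficient are those of \citet{zj25}.

\begin{assumption}[Realizability]\label{as:real}
$M^\star\in\Mcal$.
\end{assumption}

\begin{assumption}[Outcome Revealing]\label{as:reveal}
Let $\Gamma_h:=U_h^\top\diag(U_h\mathbf 1)^{-1}$.\footnote{If a row of $U_h$ is zero, take the corresponding column of $\Gamma_h$ to be uniform. This does not affect $\Gamma_hU_h$.} For all $h\in[H-1]$, $\|(\Gamma_hU_h)^{-1}\|_1\le C$.
\end{assumption}

\begin{assumption}[Action and Belief Coverage]\label{as:cover}
Every action probability of $\pi_b$ is at least $1/\CA$. For all $h\in[H-1]$, $\Sigma_h:=\E_{\pi_b}[\bfb(\tau_{h-1})\bfb(\tau_{h-1})^\top]\succeq I/\CH$.
\end{assumption}

Our $C$ is their $C_{\mathcal O}$ in the single-step setting and their $C_{\mathcal F}$ in the multi-step setting. Since $\Gamma_h$ is stochastic, their weighted pseudo-inverse $G_h:=(\Gamma_hU_h)^{-1}\Gamma_h$ satisfies
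\begin{equation}\label{eq:inverse}
G_hU_h=I,\qquad\|G_h\|_1\le C\qquad(h\in[H-1]).
\end{equation}
In particular, $C\ge1$. The algorithm has three steps.
\begin{itemize}
\item \textbf{Pre-filtering:} keep the set $\Mcal'$ of models in $\Mcal$ that satisfy Assumption~\ref{as:reveal}.
\item \textbf{MLE:} let $\wh M$ maximize the likelihood of the data over $\Mcal'$. Thus Eq.~\eqref{eq:inverse} also holds for $\wh M$.
\item \textbf{Prediction:} output $\wh J(\pi_e)$, the return of $\pi_e$ in $\wh M$.
\end{itemize}
The observable operators $B_h(o,a):=U_{h+1}A_h(o,a)G_h$ are needed only to state the coverage coefficient. For $h\in[H-1]$, let
\begin{align}
X_h(o,a)&:=\big(\wh B_h(o,a)-B_h(o,a)\big)U_h=\wh U_{h+1}\wh A_h(o,a)\wh G_hU_h-U_{h+1}A_h(o,a),\label{eq:X}\\
\Ecal_h(\pi)&:=\sum_{o,a}\E_\pi\Big[\pi(a\mid\tau_{h-1},o)\,\|X_h(o,a)\bfb(\tau_{h-1})\|_1\Big].\nonumber
\end{align}
Define $\Ceff:=\max_{h\in[H-1]}\Ecal_h(\pi_e)/\Ecal_h(\pi_b)$, with $0/0:=0$. This is their $C_{\mathrm{eff},1}$ or $C_{\mathrm{eff},m}$, according to the setting.

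\begin{theorem}[Theorems 4 and 5 of \citealp{zj25}]\label{thm:main}
In either setting, suppose Assumptions~\ref{as:real} and~\ref{as:reveal} hold. With probability at least $1-\delta$, every policy $\pi_e$ satisfies
\begin{equation}\label{eq:main}
|J(\pi_e)-\wh J(\pi_e)|\le\big(HC+2H^2C^2\Ceff\big)\,\eps,
\end{equation}
and the term $HC$ can be omitted if $|\Scal_1|=1$. If Assumption~\ref{as:cover} also holds, then $\Ceff\le\CA\CH$.
\end{theorem}

The original proofs end with the same two terms, and the original statements abbreviate them to $O(H^2C^2\Ceff\,\eps)$. This form follows from Theorem~\ref{thm:main} whenever $\Ceff\ge1/(HC)$. It also follows under Assumption~\ref{as:cover}, because $\Sigma_1=d_1d_1^\top$ is invertible only if $|\Scal_1|=1$. In general an additive term is necessary, since $\Ceff$ can vanish while the error does not (Appendix~\ref{app:term}).

\subsection{The Short Proof}\label{sec:proof}

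Let $P_M$ be the law of $\tau_H$ under $\pi_b$ in model $M$, with $P=P_{M^\star}$ and $\wh P=P_{\wh M}$. Let $D_M:=\|\sqrt{P_M}-\sqrt P\|_2$ be the Hellinger distance. The statistical input is the classical MLE bound \citep[see, e.g.,][]{zhang06}.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, every $M\in\Mcal$ satisfies
\[
\tfrac14\|P_M-P\|_1^2\le D_M^2\le\eps^2+\frac1n\sum_{i=1}^n\log\frac{P(\tau_H^{(i)})}{P_M(\tau_H^{(i)})}.
\]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. The variable $\prod_i\big(P_M(\tau_H^{(i)})/P(\tau_H^{(i)})\big)^{1/2}$ has mean $(1-D_M^2/2)^n\le e^{-nD_M^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $e^{-nD_M^2/2}|\Mcal|/\delta$ for every $M$. Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:mle}. Since $M^\star\in\Mcal'$, the sum in the lemma is nonpositive for $\wh M$. Hence $\|\wh P-P\|_1\le2\eps$.

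\medskip\noindent\textbf{The identity.}
Fix a policy $\pi$. Let $\mu_h$ be the law of the Markov chain $(\tau_{h-1},s_h)$, and let $K_h$ be its stochastic transition matrix, so that $\mu_{h+1}=K_h\mu_h$. Splitting vectors into one block per history, we have
\[
\mu_h(\tau)=\P^\pi(\tau)\,\bfb(\tau),\qquad (K_hx)(\tau,o,a)=\pi(a\mid\tau,o)\,A_h(o,a)\,x(\tau).
\]
Let $U_h$ and $G_h$ act on each block separately, which does not change their norms. Put $p_h:=U_h\mu_h$, and do the same in $\wh M$. Define the error, the decoded error and the residual by
\[
\Delta_h:=\wh p_h-p_h,\qquad x_h:=\wh G_h\Delta_h,\qquad e_h:=\wh U_{h+1}\wh K_h\wh G_h\,p_h-p_{h+1}.
\]
By Eq.~\eqref{eq:X}, block $(\tau,o,a)$ of $e_h$ is $\P^\pi(\tau)\pi(a\mid\tau,o)X_h(o,a)\bfb(\tau)$. By Eq.~\eqref{eq:inverse}, $\wh G_h\wh p_h=\wh\mu_h$, so $\wh U_{h+1}\wh K_h\wh G_h\,\wh p_h=\wh p_{h+1}$. Therefore, for $h\in[H-1]$,
\begin{equation}\label{eq:key}
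\boxed{\;\Delta_{h+1}=\wh U_{h+1}\wh K_h\,x_h+e_h,\qquad\text{where }\|e_h\|_1=\Ecal_h(\pi).\;}
\end{equation}

\medskip\noindent\textbf{Take $\pi=\pi_b$.}
By Eq.~\eqref{eq:outcome}, $\Delta_h$ is the marginal of $\wh P-P$ on $(\tau_{h-1},y_h)$. So $\|\Delta_h\|_1\le2\eps$ and $\|x_h\|_1\le2C\eps$, and Eq.~\eqref{eq:key} gives
\[
\Ecal_h(\pi_b)\le\|\Delta_{h+1}\|_1+\|x_h\|_1\le4C\eps.
\]

\medskip\noindent\textbf{Take $\pi=\pi_e$.}
For $h\le H-2$, applying $\wh G_{h+1}$ to Eq.~\eqref{eq:key} gives $x_{h+1}=\wh K_hx_h+\wh G_{h+1}e_h$, so
\[
\|x_{h+1}\|_1\le\|x_h\|_1+C\,\Ecal_h(\pi_e).
\]
For $h=H-1$, Eq.~\eqref{eq:key} itself gives $\|\Delta_H\|_1\le\|x_{H-1}\|_1+\Ecal_{H-1}(\pi_e)$. Adding these up,
\[
\|\Delta_H\|_1\le\|x_1\|_1+C\sum_{h<H}\Ecal_h(\pi_e)\le\|x_1\|_1+4HC^2\Ceff\,\eps.
\]
The vector $x_1$ does not depend on $\pi$, so $\|x_1\|_1\le2C\eps$. If $|\Scal_1|=1$, then $\wh G_1=\mathbf 1^\top$ and $x_1=0$. By Eq.~\eqref{eq:outcome}, $p_H$ and $\wh p_H$ are the laws of $(\tau_{H-1},o_H)$ under $\pi_e$ in the two models. The total reward is a function of this pair with values in $[0,H]$, so $|J(\pi_e)-\wh J(\pi_e)|\le\frac H2\|\Delta_H\|_1$. This proves Eq.~\eqref{eq:main}.

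\medskip\noindent\textbf{Coverage.}
Write $\bfb=\bfb(\tau_{h-1})$. Every vector $v$ has $|v^\top\bfb|\le\|v\|_\infty$, so Assumption~\ref{as:cover} gives
\[
\|v\|_\infty^2\le\|v\|_2^2\le\CH\,\E_{\pi_b}(v^\top\bfb)^2\le\CH\|v\|_\infty\,\E_{\pi_b}|v^\top\bfb|.
\]
Hence, for each $(o,a)$,
\[
\E_{\pi_e}\big[\pi_e(a\mid\tau_{h-1},o)\,|v^\top\bfb|\big]\le\|v\|_\infty\le\CA\CH\,\E_{\pi_b}\big[\pi_b(a\mid\tau_{h-1},o)\,|v^\top\bfb|\big].
\]
Summing over the rows $v^\top$ of $X_h(o,a)$ and over $(o,a)$ yields $\Ecal_h(\pi_e)\le\CA\CH\,\Ecal_h(\pi_b)$.
\end{proof}

Unrolling Eq.~\eqref{eq:key} would recover the telescoping sum of \citet{zj25}, and our step for $\pi_b$ corresponds to their bound on the one-step error. The saving is that we never unroll. In outcome space, one step may expand the error by a factor of $C$, so avoiding $C^H$ requires estimates for whole products of operators. In the latent space of $\wh M$, one step does not expand the error at all.

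\section{State-Space Mismatch and a Tighter Uniform Bound}\label{sec:more}

The proof inverts only the outcome matrices of $\wh M$, and it never compares the latent states of the two models. It therefore also handles the misspecified setting of Theorem 8 of \citet{zj25}.

\begin{corollary}\label{cor:mismatch}
Suppose every model in $\Mcal$ satisfies Assumption~\ref{as:reveal}. The true model need not be revealing, lie in $\Mcal$, or have the same latent spaces. Define $X_h$ by the last expression in Eq.~\eqref{eq:X}, and let
\[
\eps_{\mathrm{approx}}:=\min_{M\in\Mcal}\frac1n\sum_{i=1}^n\log\frac{P(\tau_H^{(i)})}{P_M(\tau_H^{(i)})}.
\]
Then, with probability at least $1-\delta$, Eq.~\eqref{eq:main} holds with $\sqrt{\eps^2+\eps_{\mathrm{approx}}}$ in place of $\eps$.
\end{corollary}

\begin{proof}
The MLE attains the minimum, so Lemma~\ref{lem:mle} gives $\|\wh P-P\|_1\le2\sqrt{\eps^2+\eps_{\mathrm{approx}}}$. The rest of the proof of Eq.~\eqref{eq:main} is unchanged.
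\end{proof}

Theorem~\ref{thm:main} pays the factor $C$ twice, once for each policy. Under belief coverage, the latent states of the two models can be matched through histories instead of outcomes, which saves one of these factors. Keeping the Hellinger distance, instead of passing to $L_1$, also improves the dependence on coverage.

\begin{theorem}\label{thm:sharp}
In either setting, suppose Assumptions~\ref{as:real}--\ref{as:cover} hold. With probability at least $1-\delta$, every policy $\pi_e$ satisfies
\[
|J(\pi_e)-\wh J(\pi_e)|\le3H^2C\sqrt{\CA\CH}\;\eps.
\]
\end{theorem}

Appendix~\ref{app:sharp} contains the proof. For the same algorithm, the factor $C^4\CA^2\CH^2$ in the sample complexity of \citet{zj25} becomes $C^2\CA\CH$. To our knowledge this bound is new.

\section{Related Works}

\paragraph{OPE in POMDPs.} Belief coverage, the weighted pseudo-inverse, and history weights of the kind used in Appendix~\ref{app:sharp} come from \citet{zj24}, who build on \citet{uehara23}. \citet{zhu26} study coverage through a metric on beliefs. \citet{jajoo26} and \citet{luo26} prove exponential lower bounds for multi-step revealing with a history-dependent $\pi_b$, where Eq.~\eqref{eq:outcome} fails. The restriction on $\pi_b$ in the multi-step setting therefore cannot be dropped. \citet{luo26} also bound the error of MLE through the Hellinger distance. Their result concerns memoryless targets and assumes value representations shared by all candidate models, so it does not give Theorem~\ref{thm:main}.

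\paragraph{Observable Operators.} These operators are due to \citet{jaeger00}. Telescoping their products, with a stability bound for the tails, underlies the online guarantees of \citet{jin20}, \citet{liu22} and \citet{chen23}. The closest precedent for our recursion is \citet{hsu12}, who track the error of a spectral estimate of a hidden Markov model by induction in latent coordinates. They use the coordinates of the true model, and their errors compound multiplicatively. We use those of the learned model, which is itself a POMDP, so the errors add. \citet{cai22} use decoders in a related backward recursion on value functions.

\paragraph{Model Errors in MDPs.} Adding up one-step errors along a Markov chain is the idea of the simulation lemma \citep{kearns02}. Hellinger change-of-measure inequalities such as Eq.~\eqref{eq:hell} below are also standard \citep[see, e.g.,][]{foster21}.

\section{Conclusion}

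The model-based guarantees of \citet{zj25} follow from one identity and the fact that stochastic matrices do not increase the $L_1$ norm. Together with their example, recalled in Appendix~\ref{app:hard}, this gives a short proof of the separation between model-based and model-free OPE. We do not know whether the dependence on $H$ and $C$ in Theorem~\ref{thm:sharp} is optimal.

\begin{thebibliography}{99}\small

\bibitem[Cai et~al.(2022)]{cai22}
Q.~Cai, Z.~Yang, and Z.~Wang. Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency. \emph{ICML}, 2022.

\bibitem[Chen et~al.(2023)]{chen23}
F.~Chen, Y.~Bai, and S.~Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023.

\bibitem[Foster et~al.(2021)]{foster21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

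\bibitem[Hsu et~al.(2012)]{hsu12}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78:1460--1480, 2012.

\bibitem[Jaeger(2000)]{jaeger00}
H.~Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation}, 12(6), 2000.

\bibitem[Jajoo(2026)]{jajoo26}
P.~Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

\bibitem[Jin et~al.(2020)]{jin20}
C.~Jin, S.~M. Kakade, A.~Krishnamurthy, and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.

\bibitem[Kearns and Singh(2002)]{kearns02}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

\bibitem[Liu et~al.(2022)]{liu22}
Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.

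\bibitem[Luo et~al.(2026)]{luo26}
Y.~Luo, P.~Zhou, Z.~Qin, J.~Wang, Z.~Fu, Y.~Liu, and C.~Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

\bibitem[Uehara et~al.(2023)]{uehara23}
M.~Uehara, H.~Kiyohara, A.~Bennett, V.~Chernozhukov, N.~Jiang, N.~Kallus, C.~Shi, and W.~Sun. Future-dependent value-based off-policy evaluation in POMDPs. \emph{NeurIPS}, 2023.

\bibitem[Zhang(2006)]{zhang06}
T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Zhang and Jiang(2024)]{zj24}
Y.~Zhang and N.~Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. \emph{NeurIPS}, 2024.

\bibitem[Zhang and Jiang(2025)]{zj25}
Y.~Zhang and N.~Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. \emph{ICLR}, 2025. arXiv:2503.01134.

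\bibitem[Zhu and Lu(2026)]{zhu26}
Y.~Zhu and Y.~Lu. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We keep the notation of Section~\ref{sec:proof}. The objects $\mu_h$, $K_h$ and $\Delta_h$ refer to $\pi_e$ unless they carry the superscript $\pi_b$. Put $\kappa:=\CA\CH$ and $\eta:=3\sqrt\kappa\,\eps$. We may assume $\sqrt\kappa\,\eps\le1$, since the error never exceeds $H$.

\paragraph{Change of Measure.} On the event of Lemma~\ref{lem:mle}, the function $d:=|\wh P^{1/2}-P^{1/2}|$ has $\|d\|_2\le\eps$. Pointwise, $|\wh P-P|\le2d\sqrt P+d^2$. So, by Cauchy--Schwarz, any function $g$ of the trajectory with $|g|\le\kappa$ and $\E_{\pi_b}g^2\le\kappa$ satisfies
\begin{equation}\label{eq:hell}
\sum_{\tau_H}|g(\tau_H)|\,|\wh P(\tau_H)-P(\tau_H)|\le2\sqrt\kappa\,\eps+\kappa\eps^2\le\eta.
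\end{equation}

\paragraph{Matching the Latent States.} Fix $h\in[H-1]$, and let $\tau$ range over histories of length $h-1$. Put $w(\tau):=\Sigma_h^{-1}\bfb(\tau)$. Each coordinate satisfies $|w_s|\le\CH$ and $\E_{\pi_b}w_s^2=[\Sigma_h^{-1}]_{ss}\le\CH$. By the definition of $\Sigma_h$, we have $\sum_\tau\mu_h^{\pi_b}(\tau)w(\tau)^\top=I$. Define the corresponding matrix for the learned model,
\[
L_h:=\sum_\tau\wh\mu_h^{\pi_b}(\tau)\,w(\tau)^\top.
\]
Substituting these expressions for $I$ and $L_h$ gives
\begin{align}
V_h:=\wh U_hL_h-U_h&=\sum_\tau\Delta_h^{\pi_b}(\tau)\,w(\tau)^\top,\label{eq:V}\\
\wh U_{h+1}\wh A_h(o,a)L_h-U_{h+1}A_h(o,a)&=\sum_\tau\frac{\Delta_{h+1}^{\pi_b}(\tau,o,a)}{\pi_b(a\mid\tau,o)}\,w(\tau)^\top.\label{eq:W}
\end{align}
Recall that $\Delta_h^{\pi_b}$ and $\Delta_{h+1}^{\pi_b}$ are marginals of $\wh P-P$. Applying Eq.~\eqref{eq:hell} with $g=w_s(\tau_{h-1})$ to column $s$ of Eq.~\eqref{eq:V} shows that $\|V_h\|_1\le\eta$.

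Now let $L_h$ and $V_h$ act blockwise, and put $W_h:=\wh U_{h+1}\wh K_hL_h-U_{h+1}K_h$. Its columns are indexed by a history $\sigma$ of length $h-1$ and a state $s$. By Eq.~\eqref{eq:W}, the $L_1$ norm of column $(\sigma,s)$ is at most the left side of Eq.~\eqref{eq:hell} with
\[
g=w_s(\tau_{h-1})\,\frac{\pi_e(a_h\mid\sigma,o_h)}{\pi_b(a_h\mid\tau_{h-1},o_h)}.
\]
The ratio is at most $\CA$, and under $\pi_b$ its mean given $(\tau_{h-1},o_h)$ is $1$. Hence $|g|\le\kappa$ and $\E_{\pi_b}g^2\le\kappa$, and so $\|W_h\|_1\le\eta$.

\paragraph{The Recursion.} Put $z_h:=\wh\mu_h-L_h\mu_h$. Directly from the definitions, for $h\in[H-1]$,
\[
\Delta_h=\wh U_hz_h+V_h\mu_h,\qquad\Delta_{h+1}=\wh U_{h+1}\wh K_hz_h+W_h\mu_h.
\]
For $h\le H-2$, equate the two expressions for $\Delta_{h+1}$ and apply $\wh G_{h+1}$:
\[
z_{h+1}=\wh K_hz_h+\wh G_{h+1}(W_h\mu_h-V_{h+1}\mu_{h+1}).
\]
Thus $\|z_{h+1}\|_1\le\|z_h\|_1+2C\eta$. Assumption~\ref{as:cover} forces $|\Scal_1|=1$, so $L_1=1$ and $z_1=0$. It follows that $\|\Delta_H\|_1\le\|z_{H-1}\|_1+\eta\le2HC\eta$, and therefore $|J(\pi_e)-\wh J(\pi_e)|\le H^2C\eta$. \qed

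\section{An Additive Term Is Needed in Theorem~\ref{thm:main}}\label{app:term}

Take $H=2$, binary states and actions, $o_h=s_h$, and total reward $o_1$. In model $M_\theta$, the first state is Bernoulli$(\theta)$. Action $0$ leads to $s_2=0$, and action $1$ leads to a fresh Bernoulli$(\theta)$ state. Let $\pi_b$ be uniform, let $\pi_e$ always play $0$, and let $\Mcal=\{M_{1/2-t},M_{1/2+t}\}$ with $t=1/(8n)$. In both settings, $C=1$, $\wh G_1U_1=I$, and $\wh U_2=U_2=I$.

The two laws of the dataset are within total variation distance $4nt=1/2$. So, for one choice of $M^\star$, the MLE picks the wrong model with probability at least $1/4$. On that event, $X_1(o,a)=\wh A_1(o,a)-A_1(o,a)$ gives $\Ecal_1(\pi_e)=0<\Ecal_1(\pi_b)$. Thus $\Ceff=0$, while the evaluation error is $2t>0$.

\section{Hardness for Model-free Algorithms}\label{app:hard}

For completeness we recall the argument for Theorem 3 of \citet{zj25}, which needs no simplification. An algorithm is \emph{model-free} if it learns about $\pi_e$ only through its action distributions at histories in the dataset.

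Let $H\ge3$. Take one state and one observation at each step $h<H$, binary actions, and $o_H=s_H=a_{H-1}$, with total reward $o_H$. Let $\Mcal=\{M^\star\}$ and let $\pi_b$ be uniform, so that $C=\CH=1$ and $\CA=2$. One target policy always plays $0$. A second agrees with it everywhere, except that it plays $1$ at step $H-1$ after the all-zero history. Their returns are $0$ and $1$.

If $n\le2^{H-3}$, the dataset misses that history with probability at least $1-n2^{2-H}\ge1/2$, and the algorithm then receives the same input for both targets. For one of them, its error is therefore at least $1/2$ with probability at least $1/4$.

\end{document}
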